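# On the best rates attainable by smoothing and convexifying

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex regression function can be estimated by smoothing the data and then taking the convex envelope of the smoothed values on a grid. The second step is known not to spoil the uniform rate of the first. We ask whether it can improve a rate. For Lipschitz convex functions of $d$ variables, we show that the smallest worst-case $L^p$ risk of the method, over all linear smoothers and all grids, has exact order $(\log n/n)^{\beta/(2\beta+d)}$, where $\beta=\min\{2,1+d/p\}$. If $d\ge2$ and $1<p<\infty$, this beats every linear smoother by a power of $n$. If $p\le d$, it is minimax up to a logarithm. The gain requires many kernels: a single kernel smoother only loses by being convexified. For $p\le2$ we find the exact rate for each number of kernels.

## 1 Introduction

Consider the regression model
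$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^d$ and $f$ is convex and Lipschitz, but not necessarily differentiable. Cost functions and Pareto surfaces are of this kind, since they have creases where the optimal regime changes.

Aguilera, Forzani and Morin (2010) estimate $f$ in two steps. They compute a smoother $f_n$, and replace it by the convex envelope $f_n^c$ of its values on a grid. They prove that $f_n^c$ inherits the uniform rate of $f_n$, and remark that it might do better. In their simulations the two estimators are close, and in two dimensions the error concentrates along the crease of $f$.

This suggests a question which, as far as we know, has not been considered. *If the smoother is chosen knowing that it will be convexified, how good can the result be?* Some restriction is needed, since the smoother could otherwise be any convex estimator. We take it to be linear in the responses, as are kernel, local polynomial, spline and series estimators with given tuning parameters.

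We answer the question for every dimension and every $L^p$ norm, including the logarithmic factors (Theorem 9). For the mean integrated squared error and $d\ge2$, the best worst-case rates are as follows.

| Estimator | Rate |
|---|---|
| linear smoother, not convexified | $n^{-3/(d+3)}$ |
| one kernel, convexified | $(\log n/n)^{3/(d+3)}$ |
| $k$ kernels, convexified | $\max\{(\log n/(kn))^{3/(d+3)},\ (\log n/n)^{4/(d+4)}\}$ |
| arbitrary linear smoother, convexified | $(\log n/n)^{4/(d+4)}$ |
| arbitrary estimator (known) | $n^{-4/(d+4)}$ |

Thus $k$ kernels are worth a sample $k$ times larger, until the minimax exponent is reached with fewer than $n^{1/3}$ of them.

The optimal smoother is a poor estimator by itself. It averages over windows of very different shapes at neighboring grid points, and the shapes are fixed in advance. By Jensen's inequality a badly shaped window gives a value which is too high, and the convex envelope ignores it. In this way the convexification selects the local shape of the window.

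Section 2 discusses related work. Section 3 constructs the smoother and bounds its error, and Section 4 proves the matching lower bounds. Section 5 deals with the boundary and the cost of computation.

## 2 Rates in mean: review of the literature

The convex envelope is a contraction in the uniform norm. Chen et al. (2021) develop this property into a general method for correcting estimators and confidence bands. They obtain contraction in every $L^p$ for range and monotonicity constraints, but only in $L^\infty$ for convexity.

The minimax squared $L^2$ risk for Lipschitz convex functions has order $n^{-4/(d+4)}$ (see Balázs, György and Szepesvári, 2015, and Han and Wellner, 2016). Kur et al. (2024) showed that least squares misses this rate by a power of $n$ when $d\ge5$. Kur and Putterman (2022) attain it on polytopes, up to a power of $\log n$ depending on $d$, in time $n^{O(d)}$. Our Corollary 10 has the factor $(\log n)^{4/(d+4)}$ and takes time $O(n^{10/3})$ in every fixed dimension $d\ge2$. The noiseless problem of recovering a convex function in $L^p$ from point values is studied by Bonito et al. (2026).

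It is classical that linear estimators are inefficient under inhomogeneous smoothness (see, e.g., Donoho and Johnstone, 1998). The exponent $3/(d+3)$ appears in Parhi and Nowak (2023) for classes generated by ridge functions. Our Theorem 7 is a version of that bound for all $p$, included as a benchmark.

Several of our tools have earlier sources. Dümbgen (2003) uses the sign of the bias of local averages to build confidence bands for convex curves. The sets $M(x,t)$ below are functional versions of the regions of Macbeath (1952). Counting such regions through polarity and volume products is an idea from polytope approximation (Arya et al., 2022). The argument which produces the logarithm in Theorem 6 comes from the proof of Dvoretzky's theorem (Figiel, Lindenstrauss and Milman, 1977).

## 3 A smoother with many windows and its convergence

We make the following assumptions.

**H-1.** The $X_i$ are independent and uniform on a convex body $\Omega$ of volume 1. The $e_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the $X_i$. We estimate $f$ on a polytope $Q\subset\operatorname{int}\Omega$ with $0\in\operatorname{int}Q$.

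**H-2.** $f$ belongs to the class $\mathcal F$ of convex $L$-Lipschitz functions on $\mathbb R^d$ with $|f|\le L$ on $\Omega$.

A *grid* is a finite set $\mathcal M$ with convex hull $Q$. The function $f_n^c$ is the largest convex function on $Q$ which is at most $f_n$ on $\mathcal M$.

A *linear smoother* has the form $f_n(x)=\sum_iw_i(x)Y_i$, where the weights and the grid may depend measurably on $X_1,\dots,X_n$. A *$k$-kernel smoother* is the special case
$$f_n(x)=\frac1n\sum_{i=1}^nK_j(X_i-x)\,Y_i\qquad\text{for }x\in\mathcal M_j.$$
Here $\mathcal M_1,\dots,\mathcal M_k$ is a nonrandom partition of the grid, with empty parts allowed. The $K_j\in L^2$ are nonrandom and satisfy $Q+\operatorname{supp}K_j\subset\Omega$. They may change sign and depend on $n$.

For $1\le p\le\infty$ we write
$$R_p(\hat f)=\sup_{f\in\mathcal F}\Big(\mathbb E\|\hat f-f\|_{L^p(Q)}^2\Big)^{1/2},\qquad \rho_s(m)=m^{-s/(2s+d)},$$
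$$N=\frac n{\log n},\qquad\alpha=1+\frac1p,\qquad\beta=\min\Big\{2,\,1+\frac dp\Big\}.$$
The constants $c,C>0$ depend only on $d,p,L,\sigma,\Omega,Q$, and $n$ is assumed large in terms of these. We denote by $B$ the unit ball, by $|A|$ the volume of $A$, and by $A^\circ$ its polar.

We shall use John's theorem: for every convex body $D\subset\mathbb R^m$ there are a point $q_0$ and a centered ellipsoid $E$ with $q_0+E\subset D\subset q_0+mE$, and $q_0=0$ if $D=-D$.

The bias of an average over a symmetric window is governed by the second difference
$$\Delta_zf(x)=f(x+z)+f(x-z)-2f(x)\ge0 .$$
For a ball of radius $h$, the bias is of order $h^2$ in $L^1$, but in general in no higher $L^p$. The first lemma shows that it is of order $h^2$ in $L^d$ if the window may take any shape of the same volume.

**Lemma 1.** *Let $f$ be convex and $L$-Lipschitz on $\mathbb R^m$, let $g(x)=f(x)+|x|^2$, and let $0<h\le1$. Put*
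$$M(x,t)=\{z:\Delta_zg(x)\le t\},\qquad\tau(x)=\min\{t:|M(x,t)|\ge h^m\}.$$
*Then, with constants depending only on $m,L,R$,*
$$ch^2\le\tau\le Ch\qquad\text{and}\qquad\int_{|x|\le R}\tau(x)^m\,dx\le Ch^{2m}.$$

*Proof.* The sets $M(x,t)$ are convex and symmetric. The pointwise bounds follow from
$$2|z|^2\le\Delta_zg(x)\le2L|z|+2|z|^2.\tag{1}$$

Let $g^*$ be the conjugate of $g$, and put
$$G(x,q)=g(x)+g^*(q)-q\cdot x\ge0,\qquad S(q,t)=\{y:G(y,q)\le t\}.$$
Fix $x$ with $|x|\le R$ and let $t=\tau(x)/2$, so that $|M(x,t)|<h^m$. Consider
$$D=\{q:G(x,q)\le t\}=\{q:\ g(y)\ge g(x)+q\cdot(y-x)-t\ \text{ for all }y\}.$$
This convex set contains the ball of radius $2\sqrt t$ around any subgradient of $g$ at $x$. Taking $|y-x|=1$ shows that it lies in a fixed ball $R'B$. Choose $q_0$ and $E$ for $D$ by John's theorem.

We claim that
$$\frac t{4m}E^\circ\subset M(x,t).\tag{2}$$
Subtracting a supporting plane translates $D$ and leaves $M(x,t)$ unchanged. So to prove (2) we may assume $g\ge0=g(x)$, and then $0\in D$.

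If $z\notin M(x,t)$, then $b=g(x+z)>t/2$, after changing the sign of $z$ if necessary. Let $\ell$ be a supporting plane at $x+z$, with slope $q$, and let $a=-\ell(x)\ge0$. Put $\lambda=\min\{1,t/a\}$. Then $\lambda\ell\le g$ and $\lambda\ell(x)\ge-t$, so $\lambda q\in D$. Moreover,
$$\lambda q\cdot z=\lambda(a+b)\ge\min\{b,t\}>t/2 .$$
Since $\lambda q\in D-D\subset2mE$, the point $z$ is not in $\frac t{4m}E^\circ$. This proves (2).

The product $|E||E^\circ|$ depends only on $m$, so (2) gives
$$|4tE^\circ|\le V:=(16mh)^m,\qquad|E|\ge c\,t^mh^{-m}.$$

Now let $q\in q_0+E/2$ and $y\in S(q,t)$. Then $g(y)-g(x)-q\cdot(y-x)\le t$. For every $q'\in E/2$ we have $q+q'\in D$, and hence $g(y)-g(x)-(q+q')\cdot(y-x)\ge-t$. Subtracting, $q'\cdot(y-x)\le2t$. Therefore $S(q,t)\subset x+4tE^\circ$ and $|S(q,t)|\le V$.

It follows that the Borel set
$$\Gamma=\{(x,q)\in RB\times R'B:\ |S(q,G(x,q))|\le V\}$$
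has a section of volume at least $c\,\tau(x)^mh^{-m}$ at each $x$. Its section at a given $q$ lies in the union of the nested sets $S(q,s)$ of volume at most $V$, so it has volume at most $V$. Fubini's theorem gives $h^{-m}\int_{RB}\tau^m\le CV$. ∎

We next replace all shapes by finitely many. A *family of windows of size $h$* is a finite family $\mathcal W$ of symmetric convex bodies, each of volume at least $ch^d$ and contained in $C\sqrt h\,B$, one of which is a ball of radius at most $h$. We put
$$b_f(x)=\min_{W\in\mathcal W}\ \max_{z\in W}\Delta_zf(x)\le2Lh.$$

**Lemma 2.** *For small $h$ there are families of windows of size $h$, not depending on the convex $L$-Lipschitz function $f$, with the following properties. The norms are taken on $\Omega$.*

1. *$\#\mathcal W=1$ and $\|b_f\|_p\le Ch^\alpha$.*
2. *$\#\mathcal W\le h^{-C}$ and $\|b_f\|_p\le Ch^\beta$. This family does not depend on $p$.*
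3. *If $d\ge2$, $p\le2$ and $k\ge1$ is given, $\#\mathcal W\le k$ and $\|b_f\|_p\le Ch^2+C(hk^{-1/d})^\alpha$.*

*Proof.* Let $g$ and $M$ be as in Lemma 1 with $m=d$. Since $\Delta_zf\le\Delta_zg$, we have $b_f(x)\le t$ whenever $M(x,t)$ contains a window.

*Part 1.* Apply Lemma 1 with $m=1$ and parameter $\eta$ on all lines parallel to the axes. By Fubini's theorem we obtain a function $t_1$ with $t_1\le C\eta$ and $\|t_1\|_1\le C\eta^2$, such that $M(x,t_1(x))$ meets each axis in a segment of length at least $\eta$. Thus $\|t_1\|_p\le C\eta^\alpha$, and $M(x,t_1(x))$ contains the ball of radius $\eta/(2\sqrt d)$. Take $\eta=h$.

*Part 2.* Lemma 1 with $m=d$ gives $\|\tau\|_d\le Ch^2$ and $\|\tau\|_\infty\le Ch$, so $\|\tau\|_p\le Ch^\beta$. By John's theorem and (1), $M(x,\tau(x))$ contains an ellipsoid $A_0B$ with $|\det A_0|\ge ch^d$ and singular values in $[ch^2,C\sqrt h]$.

Round the entries of $A_0/2$ to multiples of $h^3$. The resulting matrix $A$ satisfies $A_0^{-1}A=I/2+O(h)$. Hence $AB\subset A_0B$ and $|\det A|\ge ch^d$. At most $h^{-C}$ matrices can arise in this way. We take the corresponding ellipsoids, together with $hB$.

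*Part 3.* Take $t_1$ as above with $\eta=hk^{-1/d}$. Apply Lemma 1 with $m=2$ on all planes parallel to the coordinate planes. This gives a function $t_2$ with $t_2\le Ch$ and $\|t_2\|_2\le Ch^2$, such that $M(x,t_2(x))$ meets each coordinate plane in area at least $h^2$. The function $t=\max\{t_1,t_2\}$ satisfies the required norm bound.

Let $\{z:z^THz\le1\}$ be the John ellipsoid of $M(x,t(x))$, with semiaxes $a_1\le\dots\le a_d$. The bounds on its sections give
$$H_{ii}\le C\eta^{-2},\qquad H_{ii}H_{jj}-H_{ij}^2\le Ch^{-4}.$$
Summing these inequalities bounds the first two elementary symmetric functions of the eigenvalues $a_i^{-2}$. So $a_1\ge c\eta$ and $a_1a_2\ge ch^2$. Consequently $a_2\ge ch$ and $a_1a_2^{d-1}\ge ch^d$.

For a thickness $a=2^{-l}h$, define $r$ by $ar^{d-1}=h^d$, and consider the discs
$$W(u,a)=\{z:|u\cdot z|\le a,\ |z|\le r\},$$
where $u$ runs through an $(a/r)$-net of the unit sphere. There are at most $C(r/a)^{d-1}=C2^{ld}$ of them, and for $l=0$ there is only the ball $hB$. We may therefore use all levels $0\le l\le l_0$, with at most $k$ discs in total and $2^{-l_0}h\le C\eta$.

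Given $x$, take the largest available thickness $a\le a_1$, or the smallest available thickness if there is none. Then $a\le Ca_1$, and either $a=h$ or $a\ge a_1/2$. In both cases $r\le Ca_2$. Choose $u$ within $a/r$ of the direction of the shortest axis. On $W(u,a)$ we have
$$z^THz\le4a^2/a_1^2+r^2/a_2^2\le C.$$
So $c_0W(u,a)\subset M(x,t(x))$ for a constant $c_0\le1$. We take as windows the sets $c_0W(u,a)$ which lie in $C\sqrt h\,B$. By (1), no others are needed. ∎

We are led to the following estimator.

**Procedure 3.** Let $W_1,\dots,W_k$ be a family of windows of size $h$, with $W_1$ the ball, and let $\delta>0$.

*Step 1 (Interlaced grids).* Choose disjoint sets $\mathcal M_1,\dots,\mathcal M_k\subset Q$, of at most $C\delta^{-d}$ points each, with the following property. Every $x\in Q$ at distance more than $\delta$ from $\partial Q$ is a convex combination of points of $\mathcal M_j$ within distance $\delta$ of $x$. For $j=1$ this is required for all $x\in Q$.

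*Step 2 (Smoothing).* On $\mathcal M_j$ use the kernel $K_j=\mathbf 1_{W_j}/|W_j|$.

*Step 3 (Convexification).* Form $f_n^c$ on the union $\mathcal M$ of the grids.

For $\mathcal M_1$ we can take the vertices of the pieces into which a cubical mesh of diameter $\delta$ cuts $Q$. For the other grids we can take the points in $Q$ of generic translates of the same lattice.

**Theorem 4.** *Under H-1 and H-2, Procedure 3 can be tuned so that:*

1. *$R_p(f_n^c)\le C\rho_\alpha(N)$ with one kernel;*
2. *$R_p(f_n^c)\le C\rho_\beta(N)$ with polynomially many kernels;*
3. *$R_p(f_n^c)\le C\max\{\rho_\alpha(kN),\rho_2(N)\}$ with $k$ kernels, if $d\ge2$, $p\le2$ and $k\le n$.*

*Proof.* The summands of $f_n(x)$ satisfy $\mathbb E|K_j(X_i-x)Y_i|^q\le q!\,C^q|W_j|^{1-q}$ for integers $q\ge2$. By Bernstein's inequality,
$$\mathbb P\big(|f_n(x)-\mathbb Ef_n(x)|>s\big)\le2\exp\big(-cnh^d\min\{s,s^2\}\big).\tag{3}$$
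In all our choices $Nh^d\ge1$ and $\#\mathcal M\le n^C$. Hence $Z_f=\max_{\mathcal M}|f_n-\mathbb Ef_n|$ satisfies $\mathbb EZ_f^2\le C/(Nh^d)$.

For $x\in\mathcal M_j$, the mean $\mathbb Ef_n(x)$ is the average of $f$ on $x+W_j$, which is at least $f(x)$. So $f-Z_f$ is convex and lies below $f_n$ on $\mathcal M$, and therefore $f_n^c\ge f-Z_f$.

For the other inequality, take $x$ at distance more than $\delta$ from $\partial Q$, and let $W_j$ attain the minimum in $b_f(x)$. Write $x=\sum_l\lambda_lx_l$ with $x_l\in\mathcal M_j$ as in Step 1. Then
$$f_n^c(x)\le\sum_l\lambda_lf_n(x_l)\le\frac1{|W_j|}\int_{x+W_j}f+L\delta+Z_f\le f(x)+b_f(x)+L\delta+Z_f .$$
Near $\partial Q$ we use $W_1$ instead. Altogether,
$$-Z_f\le f_n^c-f\le Z_f+b_f+L\delta+Lh\,\mathbf 1_{\{\operatorname{dist}(\cdot,\partial Q)\le\delta\}},\tag{4}$$
and so
$$R_p(f_n^c)\le C\Big((Nh^d)^{-1/2}+\sup_f\|b_f\|_p+\delta+h\delta^{1/p}\Big).$$

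In each part, let $\varepsilon$ be the asserted rate, define $h$ by $Nh^d=\varepsilon^{-2}$, and use the corresponding family of Lemma 2. In parts 1 and 2 we have $h^\alpha=\varepsilon$ and $h^\beta=\varepsilon$ respectively, and we take $\delta=h^{d+1}$. In part 3 we have $h^2\le\varepsilon$ and $(hk^{-1/d})^\alpha\le\varepsilon$, and we take $\delta=h^2$. ∎

## 4 The limits of the method

### 4.1 Arbitrary linear smoothers

Given a linear smoother and a grid, define a seminorm on $\mathbb R^n$ by
$$\|v\|_w=\max_{x\in\mathcal M}\Big|\sum_iw_i(x)v_i\Big|.$$
A function $\phi$ is identified with the vector $(\phi(X_i))_i$. We write $Z=\|(e_i)_i\|_w$ and $\varepsilon=R_p(f_n^c)$.

The next lemma says that accuracy in mean after convexification forces the noise of the smoother to be small *uniformly*.

**Lemma 5.** *We have $\mathbb EZ^2\le C\varepsilon^2$. Moreover, let $f_n^c$ and $g_n^c$ be the estimators obtained when the regression functions are $f,g\in\mathcal F$. For $A\subset Q$ and $1\le q\le\infty$,*
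$$\|f-g\|_{L^q(A)}\le\mathbb E\|f_n^c-f\|_{L^q(A)}+\mathbb E\|g_n^c-g\|_{L^q(A)}+|A|^{1/q}\,\mathbb E\|f-g\|_w.\tag{5}$$

*Proof.* If $\varphi$ is convex on $Q$, then $-\varphi(x)\le\varphi(y)-2\varphi((x+y)/2)$. Integrating in $y$ gives $-\varphi(x)\le C\|\varphi\|_{L^1(Q)}$.

Apply this to $f_n^c$ when $f=0$. Since $f_n^c\le f_n$ on $\mathcal M$, the largest negative part of $\sum_iw_i(x)e_i$ over $\mathcal M$ has second moment at most $C\varepsilon^2$. By symmetry of the errors, so does the largest positive part.

For (5), use the same design and errors for $f$ and $g$. The two smoothers differ by at most $\|f-g\|_w$ on $\mathcal M$, so their envelopes differ by at most this amount on $Q$. The triangle inequality finishes the proof. ∎

**Theorem 6.** *For every linear smoother and every grid, $R_p(f_n^c)\ge c\rho_\beta(N)$.*

*Proof.* Let $h=N^{-1/(2\beta+d)}$, and choose $m\asymp h^{-d}$ disjoint balls $B_j=z_j+hB$ in $Q$. We first show that if $|\phi_j|\le\mathbf 1_{B_j}$, then
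$$\frac1m\sum_j\mathbb E\|\phi_j\|_w\le C\varepsilon(Nh^d)^{1/2}=C\varepsilon h^{-\beta}.\tag{6}$$

Condition on the design, and let $U$ be the largest number of design points in one ball. The vectors $\phi_j$ are orthogonal and have length at most $\sqrt U$. Let $v_j$ be their normalizations, with $v_j=0$ if the vector is zero. Let $\gamma_j$ be independent standard normal variables.

We apply Jensen's inequality twice: first to the component of the errors orthogonal to the $v_j$, and then to the signs of the $\gamma_j$. This gives
$$\sigma^{-1}\mathbb E(Z\mid X)\ge\mathbb E_\gamma\Big\|\sum_j\gamma_jv_j\Big\|_w\ge\mathbb E_\gamma\max_j|\gamma_j|\,\|v_j\|_w\ge c\sqrt{\log m}\cdot\frac1m\sum_j\|v_j\|_w .$$
The last step holds because $a\mapsto\mathbb E\max_j|\gamma_j|a_j$ is convex and invariant under permutations. The binomial moment generating function gives $\mathbb EU\le C(nh^d+\log m)\le Cnh^d$. Since $\log m\asymp\log n$, the Cauchy–Schwarz inequality and Lemma 5 yield (6).

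*Case $p\ge d$.* For a small constant $c_1$, the functions $f=c_1\max\{|x-z_j|,h\}$ and $g=c_1|x-z_j|$ belong to $\mathcal F$. Their difference is $c_1h\phi_j$, where $\phi_j=(1-|x-z_j|/h)_+$. By (5) with $q=p$ and $A=z_j+(h/2)B$,
$$\tfrac12\le C\varepsilon h^{-1-d/p}+\mathbb E\|\phi_j\|_w .$$
Averaging over $j$ and using (6), we get $\varepsilon\ge ch^\beta$.

*Case $p<d$.* Now $\beta=2$. Take a smooth nonzero $\phi$ supported in $B$, with $0\le\phi\le1$ and $\|D^2\phi\|\le1$. Let $\phi_j(x)=\phi((x-z_j)/h)$. The functions
$$f_s=c_1\Big(|x|^2+h^2\sum_js_j\phi_j\Big),\qquad s\in\{0,1\}^m,$$
belong to $\mathcal F$. Apply (5), with $q=1$ and $A=B_j$, to $f_s$ and the function obtained by changing $s_j$. Summing over $j$ and averaging over $s$,
$$ch^2\le C\varepsilon+Ch^2\cdot\frac1m\sum_j\mathbb E\|\phi_j\|_w\le C\varepsilon.\qquad∎$$

### 4.2 Smoothers which are not convexified

In this subsection and the next, the obstacle is a crease of unknown direction. Fix a smooth probability density $\chi$ supported in $[1,2]$, and put
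$$\psi(s)=\int\chi(r)\cos(rs)\,dr,\qquad\phi_{u,a}(x)=\psi\Big(\frac{u\cdot x-a}h\Big),$$
where $u$ is a unit vector. Let $\mu$ be the uniform probability on the unit sphere.

We have $|\phi_{u,a}|\le1$, and $\phi_{u,a}\ge1/2$ on the slab
$$A(u,a)=\{x\in Q:|u\cdot x-a|\le h/2\}.$$
Split the integrable function $\psi''$ into its positive and negative parts. This shows that, for $a$ in a fixed bounded interval, $c_1h\phi_{u,a}$ is a difference of two members of $\mathcal F$.

**Theorem 7.** *If $p<\infty$, the infimum of $R_p(f_n)$ over linear smoothers has order $\rho_\alpha(n)$.*

*Proof.* Let $h=n^{-1/(2\alpha+d)}$. For the upper bound, use the ball of part 1 of Lemma 2 at every point of $Q$. The bias is at most $Ch^\alpha$ in $L^p$. By (3), the centered value at each point has moment of order $q=\max\{p,2\}$ at most $C(nh^d)^{-q/2}$, and $(nh^d)^{-1/2}=h^\alpha$.

For the lower bound, let now $\varepsilon=R_p(f_n)$ and $T\phi(x)=\sum_iw_i(x)\phi(X_i)$. Taking $f=0$ gives
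$$\mathbb E\Big(\int_Q|w(x)|\,dx\Big)^2\le C\varepsilon^2,$$
where $|w(x)|$ is the Euclidean norm of the weights. By linearity, $\mathbb E\|\phi_{u,a}-T\phi_{u,a}\|_p\le C\varepsilon/h$. Since the slabs have volume at most $Ch$, Hölder's inequality gives
$$\mathbb E\int_{A(u,a)}(\phi_{u,a}-T\phi_{u,a})\le C\varepsilon h^{-1/p}.$$
Integrate with respect to $d\mu(u)\,da$ and substitute $a=u\cdot x-sh$. We obtain
$$\frac{|Q|}2\le C\varepsilon h^{-\alpha}+\mathbb E\int_Q\sum_iw_i(x)\,\Psi\Big(\frac{X_i-x}h\Big)dx,\qquad\Psi(z)=\int\!\!\int_{-1/2}^{1/2}\psi(s+u\cdot z)\,ds\,d\mu(u).$$

The function $\Psi$ is the Fourier transform of a smooth radial function supported in $1\le|\omega|\le2$, so it decays rapidly. Hence $\sup_x\sum_i\Psi((X_i-x)/h)^2$ is at most $C$ times the largest number of design points in a cell of a cubical mesh of side $h$. That number has mean at most $Cnh^d$. By the Cauchy–Schwarz inequality, the last term above is at most $C\varepsilon(nh^d)^{1/2}=C\varepsilon h^{-\alpha}$. Thus $\varepsilon\ge ch^\alpha$. ∎

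### 4.3 A limited number of kernels

**Theorem 8.** *For every $k$-kernel smoother with $k\le n$, we have $R_p(f_n^c)\ge c\rho_\alpha(kN)$.*

*Proof.* Let $h=(kN)^{-1/(2\alpha+d)}$ and $v=kh^d$. Then $nv=h^{-2\alpha}\log n$ and $\log(1/h)\asymp\log n$. Suppose that $\varepsilon=R_p(f_n^c)\le\kappa h^\alpha$, where $\kappa\le1$ is a small constant. The constants below do not depend on $\kappa$.

Discard the kernels which are not used. For the others, Lemma 5 gives
$$\sigma^2\|K_j\|_2^2/n\le\mathbb EZ^2\le Ch^{2\alpha}.\tag{7}$$

*Step 1: every crease is detected.* Put $P_{j,u}(s)=\int K_j\,\phi_{u,s}$. We use symmetrization, the contraction principle, and the comparison of random signs with normal variables (Ledoux and Talagrand, 1991, Chapters 4 and 6). Since $|\phi_{u,a}|\le1$, they give
$$\mathbb E\|\phi_{u,a}\|_w\le\max_j\max_{x\in\mathcal M_j}|P_{j,u}(a-u\cdot x)|+C\,\mathbb EZ .$$
Choose $r_0$ with $2r_0B\subset Q$. For $|a|\le r_0$ we have $|A(u,a)|\ge ch$, so (5) gives $\frac12\le C\kappa+\mathbb E\|\phi_{u,a}\|_w$. If $\kappa$ is small, it follows that
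$$\max_j\max_{x\in\mathcal M_j}|P_{j,u}(a-u\cdot x)|\ge\tfrac14\qquad\text{for all }u\text{ and all }|a|\le r_0.\tag{8}$$

*Step 2: one kernel serves many directions.* Call the intervals $[lh,(l+1)h)$, $l\in\mathbb Z$, cells. Let $A_{j,u}=\{s:|P_{j,u}(s)|\ge1/8\}$. The function $F(s)=P_{j,u}(hs)$ is the real part of $\int\chi(r)\hat K_j(ru/h)e^{irs}\,dr$.

On any unit interval $I$ we have $\sup_IF^2\le C\int_I(F^2+F'^2)$. By Plancherel's theorem, $A_{j,u}$ therefore meets at most $C\int_1^2|\hat K_j(ru/h)|^2dr$ cells. The sum of these numbers over $j$ has $\mu$-mean at most
$$Ch^d\sum_j\|K_j\|_2^2\le C\log n,$$
by (7). So the sum is at most $C\log n$ for a set of directions of measure at least $1/2$.

For such a direction $u$, (8) implies that there is a $j$ for which $\max|P_{j,u}|\ge1/4$ and $u\cdot\mathcal M_j$ meets at least $c/(h\log n)$ cells. Some $j$ works for a set $V$ of directions with $\mu(V)\ge1/(2k)$. Fix this $j$, and write $K,P_u,A_u$ for $K_j,P_{j,u},A_{j,u}$. For $u\in V$, let $s_u$ be the least $s$ with $|P_u(s)|\ge1/4$.

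*Step 3: this kernel has many different translates.* Put
$$V(z)=\{u\in V:s_u+u\cdot z\notin A_u\},$$
and call $z$ *large* if $\mu(V(z))\ge\mu(V)/(2d(d+1))$. The zero vector is not large. Choose $y_1,\dots,y_m\in\mathcal M_j$ successively, with $y_l-y_{l'}$ large for all $l'<l$, until no point can be added. Every point of $\mathcal M_j$ is then of the form $y_l+z$ with $z$ not large.

We claim that $m\ge h^{-1/4}$. Suppose not. By Step 2 and the pigeonhole principle, for each $u_0\in V$ there is a set $\Lambda(u_0)$ of at least $h^{-1/2}$ vectors, none large, such that an interval of length $h$ contains $u_0\cdot z$ for at most two $z\in\Lambda(u_0)$.

Draw $u_0,\dots,u_d$ independently from $\mu$ conditioned on $V$, and then draw $z$ uniformly from $\Lambda(u_0)$. Among any $d+1$ vectors of $\mathbb R^d$, one is a combination of the others with coefficients in $[-1,1]$. By symmetry, $u_0$ has this property with probability at least $1/(d+1)$. Each $u_i$ with $i\ge1$ is independent of $z$, so it lies in $V(z)$ with probability at most $1/(2d(d+1))$.

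Thus, with probability at least $1/(2(d+1))$,
$$u_0=\sum_{i\ge1}\lambda_iu_i\ \text{ with }|\lambda_i|\le1,\qquad\text{and}\qquad u_0\cdot z\in\sum_{i\ge1}\lambda_i(A_{u_i}-s_{u_i}).$$
The last set is determined by $u_0,\dots,u_d$, and it is covered by $(C\log n)^d$ intervals of length $h$. So the same probability is at most $Ch^{1/2}(\log n)^d$, which tends to 0. This proves the claim.

*Step 4: the noise is too large.* Keep $\lceil h^{-1/4}\rceil$ of the points $y_l$. For two of them, $x$ and $y$, with $x-y$ large, put $H=K(\cdot-x)-K(\cdot-y)$. Let $\theta$ be the $\mu$-average over $u\in V(x-y)$ of
$$\operatorname{sign}(P_u(s_u))\,\phi_{u,\,s_u+u\cdot x}.$$
Then $|\theta|\le1$ and $\int H\theta\ge\frac14-\frac18$.

Write $\mu'=\mu(V(x-y))\ge c/k$. The function $\theta$ is the real part of the Fourier transform of a function bounded by $Ch^d/\mu'$ and supported on a set of volume at most $C\mu'h^{-d}$. Hence $\|\theta\|_2^2\le Ch^d/\mu'\le Cv$.

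By Chebyshev's inequality and (7), outside an event of probability at most $Ch^{2\alpha}$,
$$\frac1n\sum_iH(X_i)\theta(X_i)\ge\frac1{16}\qquad\text{and}\qquad\frac1n\sum_i\theta(X_i)^2\le Cv .$$
These imply $n^{-2}\sum_iH(X_i)^2\ge c/(nv)$. There are $O(h^{-1/2})$ pairs, so with probability at least $1/2$ this holds for all of them.

Sudakov's inequality states that $m$ centered jointly normal variables, at mutual $L^2$ distances at least $s$, have expected maximum at least $cs\sqrt{\log m}$. Applying it conditionally on the design, we find
$$\mathbb EZ\ge c\sqrt{\log n/(nv)}=ch^\alpha .$$
Lemma 5 gives $\mathbb EZ\le C\kappa h^\alpha$, a contradiction if $\kappa$ is small. ∎

### 4.4 The best rates

Theorems 4, 6 and 8 together give our main result.

**Theorem 9.** *Assume H-1 and H-2. For all $d\ge1$ and $1\le p\le\infty$,*
$$\inf_{\text{linear smoothers, grids}}R_p(f_n^c)\asymp\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)},\qquad\beta=\min\Big\{2,1+\frac dp\Big\}.$$
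*The infimum over one-kernel smoothers has order $\rho_\alpha(N)$. If $d\ge2$ and $p\le2$, the infimum over $k$-kernel smoothers has order $\max\{\rho_\alpha(kN),\rho_2(N)\}$, uniformly in $1\le k\le n$.*

Comparison with Theorem 7 answers the question of the introduction. For $p<\infty$, convexification improves the best linear rate by a power of $n$ if $d\ge2$ and $p>1$. If $d=1$ or $p=1$, it worsens that rate by a power of $\log n$.

*Remark.* The rate $\rho_\beta(N)$ is minimax up to a logarithmic factor exactly when $p\le d$ or $p=\infty$.

Indeed, Assouad's lemma and the two-point method (Tsybakov, 2009, Chapter 2) apply to the two families in the proof of Theorem 6. They give the lower bounds $c\rho_2(n)$ in $L^1$ and $c\rho_1(n)$ in $L^\infty$ for all estimators.

For $d<p<\infty$, a smoother with deterministic offsets does better. Put $h_s=N^{-1/(2s+d)}$. Carry out Steps 1 and 2 of Procedure 3 on disjoint grids for all $h=2^{-l}h_2\ge h_1/2$, $l\ge0$, using the windows of part 2 of Lemma 2 and $\delta=h^{d+1}$. Add $As_h$ to the values at scale $h$, where $s_h=(Nh^d)^{-1/2}$ and $A$ is a large constant, and take a single envelope.

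By (3) and the proof of (4), the absolute error is at most $\min_h(\tilde b_h+2As_h)$, plus a random constant with second moment at most $1/n$. Here $\tilde b_h$ is the nonrandom part of the upper bound in (4), so $\tilde b_h\le Ch$ and $\int\tilde b_h^{\,d}\le Ch^{2d}$. The minimum is at most $Cs_{h_1}$ everywhere, and exceeds $3As_h$ on a set of volume at most $Ch^{2d}s_h^{-d}$.

Its $p$th power therefore has integral at most $C\sum_hs_h^{p-d}h^{2d}$. This is a geometric sum whose extreme terms have orders $h_2^{2p}$ and $h_1^{\beta p}$. The risk is at most $C(h_2^2+h_1^\beta)\log n$. Since $1<\beta<2$, this is smaller than $\rho_\beta(N)$ by a power of $n$.

## 5 Practical aspects

Theorem 9 uses data from a neighborhood of $Q$. We do not know whether it holds as stated when $Q=\Omega$. If a bound $L$ is available, however, a small change gives the $L^2$ rate up to the boundary.

Let $d\ge2$, and put
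$$h=N^{-1/(d+4)},\qquad k=\lceil N^{d/(3d+12)}\rceil,\qquad\delta=h^2 .$$
Take the windows of part 3 of Lemma 2 for the Lipschitz constant $L+1$, and a cubical lattice whose cells have diameter $\delta$. For each window $W$ and each lattice point $y$ with $y+W/2\subset\Omega$, compute
$$f_n(y,W)=\frac1{n|W/2|}\sum_iY_i\,\mathbf 1\{X_i\in y+W/2\}.$$
Let $\tilde f_n$ be the supremum of the affine functions $\ell$, with partial derivatives in $[-L,L]$, which satisfy $\ell(y)\le f_n(y,W)$ for all these pairs.

**Corollary 10.** *The estimator $\tilde f_n$ is convex, and*
$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f_n-f\|_{L^2(\Omega)}^2\le C\Big(\frac{\log n}n\Big)^{4/(d+4)}.$$
*If $\Omega$ is a polytope, it can be evaluated at any point in $O(n^{7/3})$ operations, after $O(n^{10/3})$ operations of preprocessing.*

*Proof.* Let $Z_f$ be the largest deviation of the values $f_n(y,W)$ from their means. As before, $\mathbb EZ_f^2\le Ch^4$ and $\tilde f_n\ge f-Z_f$.

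Apply Lemma 2 to $F=f+\operatorname{dist}(\cdot,\Omega)$, so that $\|b_F\|_2\le Ch^2$. Fix $x\in\Omega$, let $t=b_F(x)\le Ch$, and let $W$ attain this value. Both summands of $F$ are convex. Hence $\Delta_zf(x)\le t$ on $W$, and $x+W\subset\Omega+tB$.

Let $r_0B\subset\Omega$ and $\lambda=(t+\delta)/r_0\le1/2$. Take a lattice point $y$ within distance $\delta$ of $(1-\lambda)x$. Then
$$y+W/2\subset(1-\lambda)(x+W)+\delta B\subset(1-\lambda)\Omega+\lambda r_0B\subset\Omega .$$
Since $|x-y|\le C(t+\delta)$, we obtain
$$\tilde f_n(x)\le f_n(y,W)+C|x-y|\le f(x)+C(t+\delta)+Z_f .$$
This proves the risk bound.

There are at most $Ckh^{-2d}\le Cn^{7/3}$ pairs $(y,W)$, and each value costs $O(n)$ operations. An evaluation of $\tilde f_n$ is a linear program in $d+1$ unknowns. For fixed $d$, it can be solved in time linear in the number of constraints (Megiddo, 1984). ∎

## References

Aguilera, N., Forzani, L. and Morin, P. (2010). On convex regression estimators. arXiv:1006.2859.

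Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18.

Balázs, G., György, A. and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *Proc. AISTATS*.

Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Siegel, J. W. (2026). Sampling and reconstruction of convex functions. arXiv:2606.04190.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S. and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* 22.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* 139.

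Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.

Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* 56.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. ACM* 31.

Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* 69.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
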